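# A Simpler Convergence Analysis of Stochastic Approximation for Partial Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Mianjy and Marinov (2016) gave convergence bounds for two stochastic algorithms for partial least squares (PLS): Matrix Stochastic Gradient (MSG) and Matrix Exponentiated Gradient (MEG). We derive both bounds from one telescoping inequality in the Frobenius norm. This is possible because the eigenvalue cap in MEG makes the entropy strongly convex in that norm, while the PLS gradients have rank two. The proof uses the spectral theorem and one-variable calculus, and needs no Golden–Thompson inequality, quantum Pinsker inequality, singular value majorization or KKT conditions. We recover the MEG bound with its exact step size and constants, and obtain a dimension-free bound along the way. The MSG bound is false as printed. We prove its corrected form and show that the corrected constant is optimal.

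## 1. Introduction

Given two views $x\in\mathbb R^{d_x}$ and $y\in\mathbb R^{d_y}$ of the same object, PLS seeks $k$ pairs of directions along which the views covary most. Arora, Mianjy and Marinov (2016), henceforth AMM, posed this as a stochastic optimization problem and applied mirror descent to two convex relaxations of it. Their main results, Theorems 3.2 and 3.3 of their paper, bound the population error of the resulting algorithms, MSG and MEG, without any eigengap assumption.

The two results have separate proofs. For MSG, AMM compute the projection using singular value inequalities and Lagrange duality, and then cite the analysis of stochastic gradient descent. For MEG, they adapt a small-loss regret bound of Warmuth & Kuzmin (2006; 2008). That bound rests on the Golden–Thompson inequality, the Pythagorean theorem for Bregman projections, and a tuning lemma of Freund & Schapire (1997).

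The machinery behind the MEG bound is designed for arbitrary positive semidefinite losses, and PLS does not need it. Unless both views are scalars, the shifted loss of any feasible matrix is at least half the spectral norm of the gradient. The small-loss bound therefore follows from the ordinary bound for projected gradient steps.

In this paper, we use this observation to prove both results together, including both projections and the rounding. The main saving is for MEG. For MSG, the telescoping step is the textbook one and we do not claim to shorten it; the saving there is in the projection step.

The printed statements need the following repairs, each of which Section 4 shows to be necessary.

- AMM's Theorem 3.2 claims error $\frac12\sqrt{k/T}$ under $\mathbb E\|x\|^2,\mathbb E\|y\|^2\le1$. Its proof uses $\mathbb E[\|x\|^2\|y\|^2]\le1$ and yields $\sqrt{k/T}$. We prove this latter statement.
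- In AMM's Theorem 3.3, the loss bound $L$ must refer to the spectrum-shifted gradients, which AMM substitute for the original ones just before the theorem.

## 2. Partial Least Squares (PLS)

Fix $1\le k\le\min\{d_x,d_y\}$ and let $(x_t,y_t)$, $t=1,\dots,T$, be i.i.d. copies of $(x,y)$. Write
$$\langle A,B\rangle=\operatorname{Tr}(A^\top B),\qquad \Sigma=\mathbb E[xy^\top],\qquad a=\|x\|\|y\|,\qquad a_t=\|x_t\|\|y_t\|.$$
The PLS problem is
$$\text{maximize }\langle UV^\top,\Sigma\rangle\quad\text{subject to }U^\top U=V^\top V=I_k.\tag{1}$$
We briefly describe the earlier work on which we draw.

**Additive updates:** MSG was introduced for PCA by Arora, Cotter & Srebro (2013). Lemma 3.1 below is the standard mirror descent estimate (Nemirovsky & Yudin, 1983; Beck & Teboulle, 2003).

**Multiplicative updates:** MEG with capping is due to Warmuth & Kuzmin (2008). The usual alternative to Golden–Thompson in analyzing such updates is the quantum Pinsker inequality, itself a substantial noncommutative result. We need only its elementary Frobenius-norm relative. Lemma 3.4(b) is a rescaled form of the inequality of Streater (1985), proved by the eigenbasis argument behind Klein's inequality (see Petz, 1994). For PCA, Nie, Kotłowski & Warmuth (2013) deduced dimension-free rates for MEG from the Warmuth–Kuzmin bound. Arora, Cotter & Srebro (2013, Section 3.3) remark, without proof, that mirror descent analysis gives such a rate. Our contribution is to show that these elementary tools give AMM's exact bound.

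**Rounding:** Both algorithms end by replacing their average iterate with a random solution of the unrelaxed problem that has the same mean. Any such procedure will do. A short one is systematic sampling (Madow, 1949), which Barnes, Cameron & Howard (2025) also apply to singular components.

Given $p_i\in[0,1]$ with integer sum $j$, partition $[0,j)$ into half-open intervals of lengths $p_i$. Draw $\xi$ uniformly from $[0,1)$, and let $S(p)$ index the intervals that meet $\xi+\mathbb Z$. No interval contains two such points, so $|S(p)|=j$ and $\Pr[i\in S(p)]=p_i$.

## 3. Stochastic approximation for PLS

Each algorithm takes a gradient step in coordinates $\psi(M)$ and then projects with respect to a divergence $D$:
$$\begin{aligned}
\text{MSG:}&\quad \psi(M)=M,&& D(N,M)=\tfrac12\|N-M\|_F^2,\\
\text{MEG:}&\quad \psi(M)=\log M,&& D(N,M)=\operatorname{Tr}(N\log N)-\langle N,\log M\rangle .
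\end{aligned}$$
In the second line, $M\succ0$ and $N\succeq0$ have trace one, and $0\log0=0$. In both cases, expanding the definitions gives
$$\langle\psi(N)-\psi(M),\,Q-N\rangle=D(Q,M)-D(Q,N)-D(N,M).\tag{2}$$

**Lemma 3.1.** *Let $G_1,\dots,G_T$ be i.i.d. copies of a square-integrable random matrix $G$. Let $Q$ and $M_0$ be fixed, let $M_t$ be a bounded function of $G_1,\dots,G_t$, and let $\eta,\alpha>0$. Suppose that $D(Q,M_T)\ge0$ and, for every $t$,*
$$\langle\psi(M_t)-\psi(M_{t-1})+\eta G_t,\;Q-M_t\rangle\ge0,\tag{3}$$
$$D(M_t,M_{t-1})\ge\tfrac\alpha2\|M_t-M_{t-1}\|_F^2.\tag{4}$$
*Then $\bar M=\frac1T\sum_{t=1}^TM_{t-1}$ satisfies*
$$\mathbb E\langle\bar M-Q,\mathbb EG\rangle\le\frac{D(Q,M_0)}{\eta T}+\frac{\eta\,\mathbb E\|G\|_F^2}{2\alpha}.$$

*Proof.* By (3) and (2),
$$\eta\langle M_t-Q,G_t\rangle\le D(Q,M_{t-1})-D(Q,M_t)-D(M_t,M_{t-1}).$$
By completing the square and (4),
$$\eta\langle M_{t-1}-M_t,G_t\rangle\le\frac{\eta^2}{2\alpha}\|G_t\|_F^2+D(M_t,M_{t-1}).$$
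Add these inequalities, sum over $t$, and divide by $\eta T$. On taking expectations, $G_t$ may be replaced by $\mathbb EG$ on the left, because it is independent of $M_{t-1}$. □

### 3.1. Matrix Stochastic Gradient

MSG maximizes $\langle M,\Sigma\rangle$ over
$$\mathcal K_F=\{M\in\mathbb R^{d_x\times d_y}:\ \|M\|_2\le1,\ \|M\|_*\le k\}.$$

> **Algorithm 1 (MSG).** Start from $M_0=0$. For $t=1,\dots,T$, set $M_t=\mathscr P_F(M_{t-1}+\eta x_ty_t^\top)$. Return a rounding $\tilde M$ of $\bar M$.

To round $\bar M$, take its singular value decomposition (SVD) $\sum_i\sigma_iu_iv_i^\top$, with $\min\{d_x,d_y\}$ terms, and choose $p_i\in[\sigma_i,1]$ with sum $k$. Return $\sum_{i\in S(p)}\varepsilon_iu_iv_i^\top$, where $\varepsilon_i$ is an independent random sign with mean $\sigma_i/p_i$. This matrix has the form $UV^\top$ required in (1), and its conditional mean is $\bar M$.

**Projection:** Given an SVD $M'=\sum_i\sigma_i'u_iv_i^\top$, define
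$$\mathscr P_F(M')=\sum_i\sigma_iu_iv_i^\top,\qquad\sigma_i=\max\{0,\min\{1,\sigma_i'-\nu\}\},$$
where $\nu\ge0$ is the least value for which $\sum_i\sigma_i\le k$. By continuity, either $\nu=0$ or $\sum_i\sigma_i=k$.

**Lemma 3.2.** *If $M=\mathscr P_F(M')$ and $Q\in\mathcal K_F$, then $\langle M'-M,Q-M\rangle\le0$.*

*Proof.* Put $q_i=|u_i^\top Qv_i|\in[0,1]$. For unit vectors $f,g$, Cauchy–Schwarz gives $\sum_i|u_i^\top f||g^\top v_i|\le1$. Applying this to each term of an SVD of $Q$ shows that $\sum_iq_i\le k$.

Put $\delta_i=\sigma_i'-\sigma_i\ge0$. If $\delta_i>\nu$ then $\sigma_i=1$, and if $\delta_i<\nu$ then $\sigma_i=0$. Hence $(\delta_i-\nu)(q_i-\sigma_i)\le0$ for every $i$, and
$$\langle M'-M,Q-M\rangle\le\sum_i\delta_i(q_i-\sigma_i)\le\nu\Big(k-\sum_i\sigma_i\Big)=0.\qquad\square$$

With (2), the lemma gives $D(Q,M')\ge D(M,M')+D(Q,M)$. Thus $\mathscr P_F$ is the Frobenius projection onto $\mathcal K_F$, which is AMM's Lemma 3.1.

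**Convergence rate:** The following is the corrected form of AMM's Theorem 3.2.

**Theorem 3.3.** *Suppose $\mathbb Ea^2\le1$, and let $M^*=UV^\top$ be optimal for (1). With $\eta=\sqrt{k/T}$, Algorithm 1 satisfies*
$$\mathbb E\langle\tilde M,\Sigma\rangle\ge\langle M^*,\Sigma\rangle-\sqrt{k/T}.$$

*Proof.* Apply Lemma 3.1 with $G_t=-x_ty_t^\top$, $Q=M^*$ and $\alpha=1$. Condition (3) is Lemma 3.2, and (4) is an equality. Since $\|M^*\|_F^2=k$ and $\|G\|_F=a$, the error is at most $k/(2\eta T)+\eta/2=\sqrt{k/T}$. □

### 3.2. Matrix Exponentiated Gradient

Let $d=d_x+d_y$ and $m=d-k$, and put
$$C_t=\begin{pmatrix}0&x_ty_t^\top\\y_tx_t^\top&0\end{pmatrix},\qquad C=\mathbb EC_t.$$
If $a_t>0$, the vectors $w_\pm=\frac1{\sqrt2}(x_t/\|x_t\|,\ \pm y_t/\|y_t\|)$ are orthonormal and
$$C_t=a_t(w_+w_+^\top-w_-w_-^\top).\tag{5}$$
If $a_t=0$, then (5) holds with any orthonormal pair. The spectrum-shifted gradient is therefore $\tilde C_t=C_t-\lambda_{\min}(C_t)I=C_t+a_tI$.

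MEG minimizes $\langle M,C\rangle$ over
$$\mathcal K_E=\{M\in\mathbb R^{d\times d}:\ 0\preceq M\preceq I/m,\ \operatorname{Tr}M=1\}.$$

> **Algorithm 2 (MEG).** Start from $M_0=I/d$. For $t=1,\dots,T$, let $\widehat M_t$ be $\exp(\log M_{t-1}-\eta C_t)$ scaled to trace one, and set $M_t=\mathscr P_{RE}(\widehat M_t)$. Return a rounding $\tilde M$ of $\bar M$.

To round $\bar M$ with eigendecomposition $\sum_i\lambda_iv_iv_i^\top$, return $\frac1m\sum_{i\in S(m\lambda)}v_iv_i^\top$.

**Projection:** For $M'\succ0$ of trace one, $\mathscr P_{RE}(M')$ replaces each eigenvalue $\lambda_i$ of $M'$ by $\min\{c\lambda_i,1/m\}$, with $c>0$ chosen to give trace one. Such a $c$ exists by continuity, since $d/m>1$. In particular, all iterates are positive definite.

**Lemma 3.4.** *Let $Q\in\mathcal K_E$.*

*(a) If $M=\mathscr P_{RE}(M')$, then $\langle\log M-\log M',Q-M\rangle\ge0$.*

*(b) If $M\in\mathcal K_E$ is positive definite, then $D(Q,M)\ge\frac m2\|Q-M\|_F^2$.*

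*Proof.* (a) We have $\log M-\log M'=(\log c)I-E$, where $E\succeq0$ is supported on the eigenspace on which $M$ equals $1/m$. Since $\operatorname{Tr}(Q-M)=0$, the inner product equals $\langle E,M-Q\rangle=\langle E,I/m-Q\rangle\ge0$.

(b) Take eigendecompositions $Q=\sum_iq_iu_iu_i^\top$ and $M=\sum_jp_jv_jv_j^\top$. The weights $\omega_{ij}=(u_i^\top v_j)^2$ have all row and column sums equal to one. On $(0,1/m]$, the second derivative of $s\log s$ is at least $m$. Taylor's theorem, extended by continuity to $q_i=0$, gives
$$D(Q,M)=\sum_{i,j}\omega_{ij}\Big(q_i\log\frac{q_i}{p_j}-q_i+p_j\Big)\ge\frac m2\sum_{i,j}\omega_{ij}(q_i-p_j)^2=\frac m2\|Q-M\|_F^2.\qquad\square$$

As before, (2) now shows that $\mathscr P_{RE}(M')$ is the unique minimizer of $D(\cdot,M')$ on $\mathcal K_E$. So Algorithm 2 is exactly AMM's algorithm.

**Convergence rate:** Part (ii) below is AMM's Theorem 3.3.

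**Theorem 3.5.** *Let $M^*$ minimize $\langle M,C\rangle$ over $\mathcal K_E$, and let $\Delta=\mathbb E\langle\tilde M-M^*,C\rangle$ be the error of Algorithm 2.*

*(i) If $\mathbb Ea^2<\infty$, then for every $\eta>0$,*
$$\Delta\le\frac{\log(d/m)}{\eta T}+\frac{\eta\,\mathbb Ea^2}{m}.$$

*(ii) Suppose $\tilde C_t\preceq rI$ and $\langle M^*,\tilde C_t\rangle\le L$ almost surely, where $r,L>0$. With $\eta=\frac1r\log\Big(1+\sqrt{\frac{2r\log d}{LT}}\Big)$,*
$$\Delta\le\sqrt{\frac{2rL\log d}{T}}+\frac{r\log d}{T}.$$

*Proof.* (i) Apply Lemma 3.1 with $G_t=C_t$, $Q=M^*$ and $\alpha=m$. Lemma 3.4 supplies its hypotheses, because normalizing $\widehat M_t$ changes its logarithm by a multiple of $I$, which is orthogonal to $Q-M_t$. Finally, $\|C_t\|_F^2=2a_t^2$ and
$$D(M^*,I/d)=\operatorname{Tr}(M^*\log M^*)+\log d\le\log(d/m).$$

(ii) Put $u=\sqrt{2r\log d/(LT)}$ and $\theta=\eta r=\log(1+u)$. The claim is that $\Delta\le Lu+Lu^2/2$.

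Suppose $m\ge2$. By (5) and $0\preceq M^*\preceq I/m$,
$$r\ge2a_t,\qquad L\ge a_t+\langle M^*,C_t\rangle\ge a_t-\frac{a_t}m\ge\frac{a_t}m .$$
Hence $a_t^2/m\le rL/2$. Part (i) and $u/(1+u)\le\theta\le u$ give
$$\Delta\le\frac{Lu^2}{2\theta}+\frac{L\theta}2\le\frac{Lu(1+u)}2+\frac{Lu}2=Lu+\frac{Lu^2}2.$$

Since $m\ge\max\{d_x,d_y\}$, the only remaining case is $d_x=d_y=k=1$. Here the cap is inactive and all the $\tilde C_t$ commute, so the scalar argument of Freund & Schapire (1997) applies. We include it for completeness.

Let $H_t=\sum_{s\le t}\tilde C_s$ and $Z_t=\operatorname{Tr}e^{-\eta H_t}$, so that $M_t=e^{-\eta H_t}/Z_t$. With $\beta=(1-e^{-\theta})/r\le\eta$, convexity gives $e^{-\eta z}\le1-\beta z$ on $[0,r]$. Therefore
$$Z_t/Z_{t-1}=\langle M_{t-1},e^{-\eta\tilde C_t}\rangle\le\exp\big(-\beta\langle M_{t-1},\tilde C_t\rangle\big).$$
Multiply over $t$, and use $Z_0=d$, $Z_T\ge e^{-\eta\langle M^*,H_T\rangle}$ and $\langle M^*,H_T\rangle\le LT$. The shifts $a_tI$ cancel between matrices of equal trace, so
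$$\frac1T\sum_{t=1}^T\langle M_{t-1}-M^*,C_t\rangle\le\Big(\frac\eta\beta-1\Big)L+\frac{\log d}{\beta T}=L\Big(\frac{\theta(1+u)}u-1+\frac{u(1+u)}2\Big).$$
Since $\theta\le\sinh\theta=\frac{u(2+u)}{2(1+u)}$, this is at most $Lu+Lu^2/2$. Take expectations as in Lemma 3.1. □

Part (i) also gives a rate that needs neither $r$ nor $L$. Write $I-m\tilde M=WW^\top$ with $W^\top W=I_k$, and note that $m\log(d/m)\le k$. If $\mathbb Ea^2\le1$ and $\eta=\sqrt{k/T}$, multiplying (i) by $m$ yields
$$\mathbb E\operatorname{Tr}(W^\top CW)\ \ge\max_{Y^\top Y=I_k}\operatorname{Tr}(Y^\top CY)-2\sqrt{k/T}.$$

## 4. Examples

These examples justify the repairs listed in Section 1. None of them is used in the proofs above.

### 4.1. The MSG bound

Take $d_x=d_y=k=1$, so that $\mathcal K_F=[-1,1]$.

**The moment condition:** Let $x=y=p^{-1/2}$ with probability $p$, and $x=y=0$ otherwise. Then $\mathbb Ex^2=\mathbb Ey^2=\Sigma=1$. With probability $(1-p)^T$ every iterate is zero, so the error is at least $(1-p)^T$. This tends to $1$ as $p\to0$. Separate second-moment bounds therefore give no rate.

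**The constant $1/2$ fails:** Let $x=y=1$ and $T=n^2$. Then $M_t=\min\{t/n,1\}$, and the error is $(n+1)/(2n^2)>1/(2\sqrt T)$.

**The constant $1$ is optimal:** Let $x=1$, let $y=\pm1$ have fixed mean $s\in(0,1)$, and let $T=n^2\to\infty$. The process $X_t=n(1-M_t)$ starts at $n$, takes steps $-y_t$, and is clipped to $[0,2n]$. Let $N_0$ and $N_1$ count the clippings at $0$ and at $2n$. Summing the increments of $X_t$ and of $X_t^2$ gives
$$\mathbb EN_0=sT-n+\mathbb EX_T+\mathbb EN_1,$$
$$2s\sum_{t=0}^{T-1}\mathbb EX_t=n^2+T-\mathbb EX_T^2-\mathbb EN_0-(4n+1)\mathbb EN_1.$$

By Hoeffding's inequality, except with probability at most $T^2e^{-s^2\sqrt n/8}$, every block of at least $\sqrt n$ consecutive $y_t$ has average at least $s/2$. On that event, every block has sum at least $-\sqrt n$. For large $n$, the walk then reaches $0$, is never clipped at $2n$, and ends with $X_T\le\sqrt n$.

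It follows that $2s\sum_{t<T}\mathbb EX_t=(2-s)n^2+O(n)$. The error is thus
$$\frac{s}{nT}\sum_{t<T}\mathbb EX_t=\frac{1-s/2+o(1)}{\sqrt T}.$$
Since $s$ can be arbitrarily small, Theorem 3.3 fails with any universal constant below $1$.

### 4.2. The MEG bound

Take $d_x=d_y=2$, $k=1$ and $\epsilon=1/(8\sqrt T)$. For $i=1,2$, let $\mathcal D_i$ set $x=y=e_i$ with probability $\frac12+\epsilon$, and $x=y=e_{3-i}$ otherwise. Under $\mathcal D_i$ we may take $r=2$, and $M^*=(I-w_iw_i^\top)/3$ with $w_i=(e_i,e_i)/\sqrt2$.

Here $\langle M^*,C_t\rangle\le0$ always. If $L$ only had to bound this unshifted loss, then $L=1/T$ would give error $O(1/T)$ under both distributions.

No algorithm achieves this. The matrix $P=I-3\tilde M$ is positive semidefinite with trace one, and $C$ has top eigengap $2\epsilon$. So the error under $\mathcal D_i$ is at least $\frac{2\epsilon}3(1-\mathbb E_i[w_i^\top Pw_i])$. The two laws of the sample have Kullback–Leibler divergence at most $16\epsilon^2T=\frac14$, so their total variation distance is below $\frac12$ by the classical Pinsker inequality. Since $w_1^\top Pw_1+w_2^\top Pw_2\le1$, the two errors sum to at least $\epsilon/3$. One of them is therefore at least $1/(48\sqrt T)$.

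## 5. Conclusion

For PLS, the guarantees for MSG and MEG are two cases of one Frobenius-norm estimate, with strong convexity constants $1$ and $d-k$. The argument uses the spectrum of the PLS gradients, so it does not replace the Warmuth–Kuzmin theorem for arbitrary positive semidefinite losses. In the PLS setting it gives the optimal constant for MSG, AMM's bound for MEG, and an $O(\sqrt{k/T})$ rate for both algorithms under the same moment condition.

## References

Arora, R., Cotter, A., and Srebro, N. Stochastic optimization of PCA with capped MSG. In *NIPS*, 2013. arXiv:1307.1674.

Arora, R., Mianjy, P., and Marinov, T. V. Stochastic optimization for multiview representation learning using partial least squares. In *ICML*, 2016.

Barnes, L. P., Cameron, S., and Howard, B. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.

Beck, A. and Teboulle, M. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31, 2003.

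Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

Madow, W. G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nie, J., Kotłowski, W., and Warmuth, M. K. Online PCA with optimal regrets. In *ALT*, 2013. arXiv:1306.3895.

Petz, D. A survey of certain trace inequalities. *Banach Center Publications*, 30, 1994.

Streater, R. F. Convergence of the quantum Boltzmann map. *Communications in Mathematical Physics*, 98, 1985.

Warmuth, M. K. and Kuzmin, D. Online variance minimization. In *COLT*, 2006.

Warmuth, M. K. and Kuzmin, D. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 9, 2008.
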